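\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}

\begin{document}

\title{A Simpler and Faster Implementation for the Online $k$-server Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simpler Implementation for the $k$-server Problem on Trees}
\institute{}
\maketitle

\begin{abstract}
We study the running time of the $k$-competitive algorithm of Chrobak and Larmore for $k$ servers on an unweighted tree with $n$ nodes. Khadiev and Yagafarov showed that it can be implemented on a RAM with $O(n)$ time for preprocessing and $O(k\log k)$ time per query. We give a simpler proof, which removes one server at a time from a cyclic list and builds no auxiliary tree. Sorting the list is the only step that is not linear in $k$. If the list is kept between queries, this step can be dropped. The result is $O(k)$ worst-case time per query, which answers a question of Khadiev and Yagafarov.
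\keywords{online algorithms \and $k$-server problem on trees \and time complexity}
\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm has to answer each piece of its input before it sees the next one. Its quality is usually measured by the competitive ratio \cite{st85}, which compares its cost with the offline optimum. This measure ignores the time spent computing the answers, and that time is our subject.

In the $k$-server problem on trees, $k$ servers stand at nodes of a tree with $n$ nodes. Each query names a node that some server must visit, and the total distance travelled should be small. Chrobak and Larmore \cite{cl91} gave a deterministic $k$-competitive algorithm, and no deterministic algorithm does better when $n>k$ \cite{mms90}. Three fast implementations of their algorithm for unweighted trees precede this paper. Kapralov, Khadiev, Mokut, Shen and Yagafarov \cite{kkmsy22} use $O(n\log n)$ time for preprocessing and $O(k^2+k\log n)$ per query. Khadiev and Yagafarov obtained $O(n)$ preprocessing, first with $O(k\log^2 n)$ per query \cite{ky22} and then with $O(k\log k)$ \cite{ky24}. The last paper asks whether $O(k)$ is possible.

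The only earlier proof of the $O(k\log k)$ bound known to us is the one in \cite{ky24}. For each query it closes the set of server and query nodes under lowest common ancestors, and builds a weighted ``virtual tree'' on this set using a stack. It then roots that tree at the query and traverses it twice.

We prove the same theorem, in the same model, by one recursion on the number of servers (Theorems~\ref{th:preproc} and~\ref{th:query}). It rests on two facts.
\begin{itemize}
\item Suppose that the paths of two servers to the query meet each other no later than they meet any third path. Then the farther of the two can be removed without affecting any other server, and its own move is given by a formula (Lemma~\ref{lm:remove}).
\item Such a pair can be recognized from four consecutive entries of the cyclic depth-first order of the servers (Lemma~\ref{lm:peak}).
\end{itemize}
These two lemmas replace the virtual tree and both traversals. They also prove that the moves are exactly those of Chrobak and Larmore, ties included. Moreover, putting each removed server back directly after its partner yields an order that is valid for the next query. This gives $O(n)$ preprocessing and $O(k)$ worst-case time per query (Theorem~\ref{th:linear}).

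Several ingredients have precedents. The distance from a server to the node where its path meets another is the isolation index in Larmore and Oravec's account of the algorithm \cite{lo06}, and \cite{kkmsy22} expresses each move as a minimum of up to $k-1$ such distances. Looking at neighbours in depth-first order and moving servers by level ancestors both come from \cite{ky24}. Our formula~\eqref{eq:rec} corresponds to the running minimum in the second traversal there. The cyclic lists we use are the circular orderings of phylogenetics \cite{ss04,khp11}, where joining two leaves with mutually deepest common ancestor is a known way to reconstruct a tree \cite{gm07}. Keeping the closer of two servers resembles the elder rule of persistent homology \cite{eh10}. What we add is the removal lemma, the proof built on it, and the rule that carries the order from one query to the next.

\section{Preliminaries}\label{sec:prelims}

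\subsection{Online Algorithms}
A deterministic online algorithm receives queries one at a time, and each answer may depend only on the queries seen so far. It is \emph{$c$-competitive} if on every input its cost is at most $c$ times the optimal cost plus a constant independent of the queries. Our implementation reproduces the moves of \cite{cl91}, so it inherits their competitive ratio. All time bounds are worst-case bounds on a RAM with words of $\Theta(\log(n+k))$ bits.

\subsection{Rooted Trees}
Let $T$ be a rooted tree with $n$ nodes. We write $\dist(u,v)$ for the number of edges on the path between $u$ and $v$, and $\depth(v)$ for the distance from $v$ to the root. A node counts as its own ancestor. Like \cite{ky24}, we use two standard data structures.

\begin{lemma}[Lowest common ancestor \cite{bfc00}]\label{lm:lca}
After $O(n)$ preprocessing, the deepest common ancestor $\textsc{LCA}(u,v)$ of any two nodes can be found in $O(1)$ time.
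\end{lemma}

\begin{lemma}[Level ancestor \cite{bfc04}]\label{lm:la}
After $O(n)$ preprocessing, for any node $v$ and any integer $0\le d\le\depth(v)$, the ancestor $\textsc{LA}(v,d)$ of $v$ at depth $d$ can be found in $O(1)$ time.
\end{lemma}

\subsection{$k$-server Problem on Trees}
We are given $T$ and the initial nodes of the servers $1,\dots,k$. Several servers may share a node. A query is a node $q$. In response, the algorithm moves the servers from their nodes $v_1,\dots,v_k$ to nodes $v'_1,\dots,v'_k$, one of which must be $q$, and pays $\sum_i\dist(v_i,v'_i)$. The aim is to minimize the total payment.

\section{Algorithm}\label{sec:algorithm}

We recall the algorithm of Chrobak and Larmore, with ties broken as in \cite{ky24}. Fix a query $q$. A server $j$ \emph{blocks} another server $i$ if $j$ stands on the path from the current node of $i$ to $q$, where we also require $j<i$ if they stand at the same node. Blocking is a strict partial order. A server is \emph{active} if no server blocks it. As long as no server is at $q$, the algorithm performs a \emph{phase}, in which all active servers simultaneously move one edge towards $q$.

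Let $t_i$ be the number of steps that server $i$ makes. After the preprocessing of Section~\ref{sec:preproc}, we compute the numbers $t_i$ in Section~\ref{sec:query} and the new positions in Section~\ref{sec:move}. This completes the proof of the $O(k\log k)$ bound. Section~\ref{sec:linear} improves it to $O(k)$.

\subsection{Preprocessing}\label{sec:preproc}
We build the structures of Lemmas~\ref{lm:lca} and~\ref{lm:la}. One depth-first search records the depth and the preorder number of every node. From then on,
\[
\dist(u,v)=\depth(u)+\depth(v)-2\depth(\textsc{LCA}(u,v))
\]
can be evaluated in constant time.

\begin{theorem}\label{th:preproc}
The preprocessing takes $O(n)$ time.
\end{theorem}
\begin{proof}
Each of its three steps takes $O(n)$ time. \qed
\end{proof}

\subsection{Query Processing}\label{sec:query}
Let $v_i$ be the node of server $i$ when the query $q$ arrives. The \emph{path of $i$} is the path from $v_i$ to $q$, and $P_i$ is its set of edges. Put
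\[
d_i=|P_i|=\dist(v_i,q),\qquad
h(i,j)=|P_i\cap P_j|=\frac{d_i+d_j-\dist(v_i,v_j)}{2}.
\]
Both quantities can be computed in constant time.

\subsubsection{Removing a Server.}
Consider the Chrobak--Larmore algorithm run with only a set $S$ of the servers present. Two servers $i,j\in S$ form a \emph{cherry} if no edge that belongs to exactly one of $P_i$ and $P_j$ lies on the path of a third server of $S$. See Figure~\ref{fig:cherry}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.4pt}]
\node[dot,label=left:$v_i$] (i) at (-3,-0.6) {};
\node[dot,label=left:$v_j$] (j) at (-1.7,0.6) {};
\node[dot,label=below:$m$] (m) at (0,0) {};
\node[dot,label=right:$q$] (q) at (3.4,0) {};
\draw[very thick] (i)--(m);
\draw[very thick] (j)--node[above]{$s$}(m);
\draw (m)--node[below]{$h(i,j)$}(q);
\draw[dashed] (0,0.9)--(m);
\draw[dashed] (1.5,0.9)--(2,0);
\end{tikzpicture}
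\caption{A cherry. Other paths (dashed) may join at $m$ or later, but use no edge of the two thick branches. Either branch may have length zero.}\label{fig:cherry}
\end{figure}

\begin{lemma}\label{lm:remove}
Let $i,j$ form a cherry, with $(d_j,j)<(d_i,i)$ lexicographically. Then removing $i$ from $S$ does not change the moves of the other servers, and
\begin{equation}\label{eq:rec}
t_i=\min\{t_j,\ d_j-h(i,j)\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m$ be the first common node of the two paths, and let $s=\dist(v_j,m)=d_j-h(i,j)$. Note that $s\le\dist(v_i,m)$. Call a node \emph{private} if it comes strictly before $m$ on one of the two paths. The edge leading from a private node towards $q$ belongs to exactly one of $P_i$ and $P_j$, so the node lies on the path of only one server of $S$. Hence a server at a private node blocks nobody, and it is blocked exactly when some server stands on the path from $m$ to $q$. This condition is the same for $i$ and $j$. So they move in the same phases until both have made $s$ steps or the run ends.

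If they complete $s$ steps (possibly $s=0$), then $j$ is at $m$, and $i$ is at $m$ or before it. If $i$ is at $m$, then $d_i=d_j$ and so $j<i$. Thus $j$ blocks $i$. It does so for the rest of the run, because $i$ stands still and $j$ stays on the path from $m$ to $q$. This proves~\eqref{eq:rec}.

At every moment, then, $i$ is at a private node or is blocked by $j$. In both cases every server blocked by $i$ is also blocked by $j$, and $i$ is at $q$ only if $j$ is. So removing $i$ changes neither which other servers are active nor when the run ends. \qed
\end{proof}

\subsubsection{Finding a Cherry.}
An \emph{arc} of a cyclic list is a set of consecutive entries, possibly none or all of them. The complement of an arc is an arc. A cyclic list of the servers of $S$ is \emph{proper} if, for every edge of $T$, the servers on each side of that edge form an arc. This property does not depend on $q$, and it survives the deletion of an entry. Sorting the servers by the preorder numbers of their nodes gives a proper list, since the nodes below an edge have consecutive preorder numbers.

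Two neighbours $i,j$ in the list form a \emph{peak} if $h(i,l)\le h(i,j)$ for each neighbour $l$ of $i$, and $h(j,l)\le h(i,j)$ for each neighbour $l$ of $j$. Every list with at least two entries has a peak: take a pair of neighbours that maximizes $h$.

\begin{lemma}\label{lm:peak}
In a proper list, every peak is a cherry.
\end{lemma}
\begin{proof}
Suppose that a peak $i,j$ is not a cherry. By symmetry, we may assume that an edge $e\in P_i\setminus P_j$ lies on the path of a third server. The servers whose paths contain $e$ are those that $e$ separates from $q$, so they form an arc. This arc contains $i$ and another server, hence a neighbour $l$ of $i$. The paths of $i$ and $l$ share $e$ and all later edges, and the later edges include $P_i\cap P_j$. Thus $h(i,l)>h(i,j)$, a contradiction. \qed
\end{proof}

\subsubsection{Algorithm for Query Processing.}
The two lemmas give Algorithm~\ref{alg:steps}.

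\begin{algorithm}[ht]
\caption{$\textsc{Steps}(L)$. Computes $t_i$ for the servers of a proper cyclic list $L$.}\label{alg:steps}
\begin{algorithmic}
\If{$L$ has a single entry $j$}
  \State $t_j\gets d_j$
\Else
  \State take a peak $i,j$ of $L$, named so that $(d_j,j)<(d_i,i)$
  \State delete $i$ from $L$ and call $\textsc{Steps}(L)$
  \State $t_i\gets\min\{t_j,\ d_j-h(i,j)\}$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:steps}
Given a proper list of the $k$ servers, Algorithm~\ref{alg:steps} computes $t_1,\dots,t_k$ in $O(k)$ time.
\end{lemma}
\begin{proof}
A lone server walks to $q$. Correctness now follows from Lemmas~\ref{lm:remove} and~\ref{lm:peak} by induction on the length of the list.

Keep $L$ as a doubly linked list. Keep its peaks in a second doubly linked list, in any order and with cross pointers; one pass over $L$ initializes it. A deletion replaces two pairs of neighbours by one new pair, and only this pair and the two pairs next to it need to be tested again. So each of the $k-1$ deletions takes $O(1)$ time. \qed
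\end{proof}

\subsection{Moving a Server}\label{sec:move}
We locate the new positions as in \cite{ky24}.

\begin{lemma}\label{lm:move}
Given $t_i$, the new node $v'_i$ of server $i$ can be found in $O(1)$ time.
\end{lemma}
\begin{proof}
The path of $i$ climbs through ancestors of $v_i$ to $\textsc{LCA}(v_i,q)$ and then descends through ancestors of $q$. Hence
\[
v'_i=\begin{cases}
\textsc{LA}(v_i,\ \depth(v_i)-t_i) & \text{if } t_i\le\dist(v_i,\textsc{LCA}(v_i,q)),\\
\textsc{LA}(q,\ \depth(q)-(d_i-t_i)) & \text{otherwise.}
\end{cases}
\]
Lemmas~\ref{lm:lca} and~\ref{lm:la} evaluate this in constant time. \qed
\end{proof}

Together with Theorem~\ref{th:preproc}, the next statement is the main result of \cite{ky24}.

\begin{theorem}\label{th:query}
After the preprocessing, for any positions of the servers and any query, the moves of the Chrobak--Larmore algorithm can be computed in $O(k\log k)$ time.
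\end{theorem}
\begin{proof}
Sort the servers by preorder number to get a proper list, and apply Lemmas~\ref{lm:steps} and~\ref{lm:move}. Sorting takes $O(k\log k)$ time and the rest takes $O(k)$. \qed
\end{proof}

\subsection{Avoiding the Sorting}\label{sec:linear}
A list that is proper before a query need not be proper after it. To get a new one, let $\textsc{Steps}$ also return a linear linked list $R$ of its servers. In the base case $R=(j)$. Otherwise, take the list returned by the recursive call and \emph{insert $i$ directly after $j$}. This costs $O(1)$ time per server.

\begin{lemma}\label{lm:order}
The list $R$, closed into a cycle, is proper for the new positions.
\end{lemma}
\begin{proof}
Fix an edge $e$, and let $B$ be the set of servers in the list whose paths contain $e$. We show by induction on the length of the list that $B$ is a contiguous block of $R$, and that only the first server of this block can cross $e$.

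This is trivial if $|B|\le1$. Otherwise $B$ contains both servers of the chosen cherry $i,j$ or neither of them. By induction and Lemma~\ref{lm:remove}, the claim holds for $B\setminus\{i\}$ before $i$ is inserted. If $B$ contains neither, inserting $i$ after $j$ does not split the block. If it contains both, $i$ joins the block and is not its first server. Moreover, $i$ does not cross $e\in P_i\cap P_j$, because $t_i\le d_i-h(i,j)$ by~\eqref{eq:rec}. This proves the claim.

Servers move only towards $q$. So after the query, the servers that $e$ separates from $q$ are those of $B$, possibly without the first. They form an arc, and so do the remaining servers. \qed
\end{proof}

\begin{theorem}\label{th:linear}
Given an unweighted tree with $n$ nodes and the initial positions of $k$ servers, the Chrobak--Larmore algorithm can be implemented with $O(n)$ preprocessing time and $O(k)$ worst-case time per query.
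\end{theorem}
\begin{proof}
Build the first proper list by counting sort on preorder numbers, in $O(n+k)$ time. Do this during the preprocessing if $k\le n$, and during the first query otherwise. Given a proper list, a query takes $O(k)$ time by Lemmas~\ref{lm:steps} and~\ref{lm:move}. By Lemma~\ref{lm:order}, it also supplies a proper list for the next query. \qed
\end{proof}

\section{Conclusion}
Removing one server of a cherry at a time gives a short proof that the Chrobak--Larmore algorithm on unweighted trees can be run with $O(n)$ preprocessing and $O(k\log k)$ time per query. Reinserting each server after its partner lowers the query time to $O(k)$, which settles the question left open in \cite{ky24}. This bound is optimal in the worst case for implementations that write out the new position of every server that moves: if the servers occupy $k$ different leaves of a star and the centre is queried, all of them move.

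\end{document}
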